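# Sharp lower bounds for multistart multiobjective steepest descent with nonmonotone line searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Descent methods are commonly used to approximate Pareto frontiers by running them from many starting points. We study how many starts are needed when the steepest descent direction is combined with the max-type, average-type or hybrid-type line search of Mita, Fukuda and Yamashita. Let $z\in\mathbb R^n$ be a minimizer of the first objective, with Hessian condition number $\kappa$. We assume that the trial stepsize overshoots for this objective near $z$, that the other objectives have curvature small enough to accept it, and that some nondegeneracy conditions hold. We prove that, if the memory of the line search is at least an explicit multiple of $\kappa$, then a run that comes near $z$ can never reduce its distance to $z$ by more than a constant factor. Consequently, for almost every small local tilt of the first objective, $\Omega(\varepsilon^{-n})$ random starts are needed to come within $\varepsilon$ of its minimizer. This is the cost of sampling with no descent at all, and for strongly convex problems it matches an upper bound for the whole Pareto set up to a logarithm. The memory threshold has the right order: on some of these problems, the monotone line search and all memories up to a smaller multiple of $\kappa$ give convergence to the minimizer with positive probability.

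**Keywords:** multiobjective optimization, steepest descent method, nonmonotone line search, Pareto frontier, multistart, lower bound.

## 1 Introduction

A multiobjective optimization problem usually has a continuum of Pareto optimal points, while one run of a descent method delivers one of them at best. The simplest remedy is the *multistart* strategy, in which a method such as the steepest descent method of Fliege and Svaiter [5] is run from many random points. Its cost depends on the length of each run and on the number of runs.

Nonmonotone line searches are meant to reduce the first factor. Mita, Fukuda and Yamashita [11] extended the max-type rule of Grippo et al. [7] and the average-type rule of Zhang and Hager [16] to several objectives; see also [4, 13]. They also introduced a hybrid-type rule, in which only some objectives have to decrease, and proved that accumulation points are Pareto critical for all three rules. Their experiments raise a question about the second factor. With 100 random starts, nonmonotone rules gave a better frontier on one problem, but the fastest rule gave a poor one on another. Can their convergence theorems be strengthened to a useful guarantee on the frontier?

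In this work, we show that in general no guarantee better than that of blind sampling is possible. We consider a minimizer $z$ of the first objective, which for two strongly convex objectives corresponds to one end of the frontier. The trial stepsize is assumed to overshoot for this objective and to be safe for the others. Under this and the other conditions of Assumption 3.1, we obtain the following results, where $\kappa$ is the condition number of the Hessian at $z$.

1. If the memory is at least $\kappa/(2\rho(1-\delta))$, where $\rho$ and $\delta$ are the line search parameters, then a run that comes near $z$ never gets closer to $z$ by more than a constant factor (Theorem 4.1).
2. In that case, for any compactly supported distribution of starts and almost every small local tilt of the first objective, $\Omega(\varepsilon^{-n})$ starts are needed to locate its minimizer within $\varepsilon$ (Theorem 4.2). For strongly convex problems the exponent $n$ is optimal (Corollary 4.1).
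3. On some of these problems, every memory up to a small multiple of $\kappa$ gives convergence to the minimizer from an open set of starts (Theorem 5.1). Thus, increasing the memory changes the number of starts from $O(1)$ to $\Theta(\varepsilon^{-n})$. With the parameter values of [11], the same gap separates the monotone rule from all three nonmonotone ones (Example 5.1).

The reason is that the other objectives decrease at every iteration. Once one of them falls below its value at $z$, the point $z$ is out of reach. We show that a run can avoid this only by never overshooting and by contracting at a definite rate. A long memory turns that contraction into permission to overshoot.

Pinheiro and Grapiglia [12] bounded the iteration complexity of a class of rules that includes the average-type rule and its hybrid version, and Sampaio [15] gave oracle lower bounds. Both works concern the computation of one approximately critical point. Lapucci and Mansueto [8] showed that a steepest descent method acting on sets of points can leave holes in the frontier, and improved methods of this kind are analyzed in [9, 10]. For a single objective, the influence of long, oscillating steps on the point that is reached is studied in [1, 6]. We know of no earlier bound that relates the number of starts to the memory of the line search. Our main lemma borrows from control theory. It uses the Kalman rank condition together with sign constraints, in the spirit of Brammer [2], and Datko's argument [3] that uniform summability implies geometric decay.

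The paper is organized as follows. Section 2 recalls the methods and gives the upper bound. Section 3 studies the iteration near $z$, and Section 4 proves the lower bounds. Section 5 treats short memories, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $B(x,r)$ for an open ball, and $\preceq$ for the semidefinite order. Inequalities between vectors are componentwise. We consider the minimization of $F=(F_1,\dots,F_m)^\top$ over $\mathbb R^n$, with $m\ge2$. Throughout, each $F_i$ is bounded below and twice continuously differentiable, with bounded Hessian.

### 2.1 The steepest descent method and its line searches

The steepest descent direction $d(x)$ minimizes $\max_i\nabla F_i(x)^\top d+\frac12\|d\|^2$. It is continuous in $x$ and vanishes exactly at Pareto critical points [5]. It is characterized by the existence of weights $w_i\ge0$ with sum one such that

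$$d(x)=-\sum_i w_i\nabla F_i(x),\qquad \nabla F_i(x)^\top d(x)\le-\|d(x)\|^2,\ \text{ with equality if }w_i>0. \tag{1}$$

In particular, $\|d(x)\|\le\|\nabla F_1(x)\|$. Also, $d(x)=-\nabla F_1(x)$ if $\nabla F_i(x)^\top\nabla F_1(x)\ge\|\nabla F_1(x)\|^2$ for all $i$.

Fix $\delta,\rho\in(0,1)$ and $\mu>0$, and put

$$\tau:=2\rho(1-\delta).$$

A *run* is a sequence $x^{k+1}=x^k+\alpha_kd^k$ with $d^k=d(x^k)$, where $\alpha_k$ is the first of the stepsizes $\mu,\mu\rho,\mu\rho^2,\dots$ that satisfies

$$F_i(x^k+\alpha d^k)\le C_i^k+\delta\alpha\nabla F_i(x^k)^\top d^k,\qquad i=1,\dots,m. \tag{2}$$

We consider the four rules of [11] and attach to each a *memory* $W$.

- **Monotone:** $C^k=F(x^k)$, and $W:=0$.
- **Max-type:** $C_i^k=\max_{0\le j\le\min(k,M)}F_i(x^{k-j})$, and $W:=M$.
- **Average-type:** $C^k=q_k^{-1}\sum_{j=0}^k\eta^jF(x^{k-j})$, where $q_k=\sum_{j=0}^k\eta^j$ and $0\le\eta<1$, and $W:=\eta/(1-\eta)$.
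- **Hybrid-type:** $C^k$ and $W$ are those of the max-type or average-type rule. Backtracking continues until, in addition to (2), at least $m_k$ objectives pass the monotone test. We assume $m_k\le m-1$, which includes the choice $m_k=\lceil m/2\rceil$ of [11].

In all cases, by [11, Lemmas 3.1, 3.2 and 4.1] and their proofs,

$$F(x^k)\le C^k,\qquad C^{k+1}\le C^k\le F(x^0). \tag{3}$$

If $x^k$ is Pareto critical, we continue the run as a constant sequence with stepsize $\mu$. Hence all runs are infinite.

**Lemma 2.1.** *If $\alpha\nabla^2F_i\preceq2(1-\delta)I$ on the segment from $x$ to $x+\alpha d(x)$, then*
$$F_i(x+\alpha d(x))\le F_i(x)+\delta\alpha\nabla F_i(x)^\top d(x).$$

*Proof.* The second-order Taylor remainder is at most $(1-\delta)\alpha\|d(x)\|^2$. By (1), this is at most $-(1-\delta)\alpha\nabla F_i(x)^\top d(x)$. □

### 2.2 An upper bound on the number of starts

By an *output* of a run we mean any of its iterates or accumulation points. The next bound only uses the fact that a run cannot spoil a good start.

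**Proposition 2.1.** *Suppose that all $F_i$ are strongly convex, and that the starts are drawn independently from a density bounded below by a positive constant on a neighborhood of the Pareto set. For each of the four rules, $O(\varepsilon^{-n}\log(1/\varepsilon))$ starts ensure, with probability at least $1/2$, that every Pareto optimal point is within $\varepsilon$ of all outputs of some run.*

*Proof.* Let $\ell I\preceq\nabla^2F_i\preceq\ell'I$ for all $i$, with $\ell>0$. A Pareto optimal point $x^*$ minimizes a convex combination $\varphi$ of the objectives. In particular, the Pareto set is compact. By (3), $\varphi(x^k)\le\varphi(x^0)$, and so
$$\|x^k-x^*\|\le\sqrt{\ell'/\ell}\,\|x^0-x^*\|\quad\text{for all }k.$$
Thus, for small $\varepsilon$, a run stays within $\varepsilon/2$ of $x^*$ with probability at least a constant times $\varepsilon^n$. A union bound over an $(\varepsilon/2)$-net of the Pareto set, of size $O(\varepsilon^{-n})$, completes the proof. □

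## 3 The iteration near a minimizer of one objective

Let $\nabla F_1(z)=0$. We write $H:=\nabla^2F_1(z)$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and $a_i:=\nabla F_i(z)$ for $i\ge2$.

**Assumption 3.1.**

*(a) $\mu\lambda_1>1$, and $\mu\nabla^2F_i(x)\preceq2(1-\delta)I$ for all $x$ and all $i\ge2$.*

*(b) The convex hull of $a_2,\dots,a_m$ does not contain $0$.*

*(c) The vectors $H^ta_i$, with $0\le t<n$ and $i\ge2$, span $\mathbb R^n$.*

*(d) No number $1/(\mu\rho^h)$, $h=0,1,\dots$, is an eigenvalue of the compression of $H$ to a subspace $\{a_i\mid i\in\mathcal I\}^\perp$ with $\mathcal I\subseteq\{2,\dots,m\}$, possibly empty.*

We put $\kappa:=\lambda_n/\lambda_1$. Whenever $H$ is positive definite, (a) can be arranged by multiplying the objectives by positive constants, which changes neither the Pareto set nor $\kappa$. For $m\le n+1$, conditions (b)–(d) hold for almost every $(H,a_2,\dots,a_m)$.

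We need estimates that are stable under small changes of $F_1$. For $0<R\le1$, an *$R$-perturbation* is a pair $(G,z')$, with $G$ twice continuously differentiable, such that

$$\nabla G(z')=0,\qquad\|z'-z\|\le R,\qquad\sup_x\|\nabla^2G(x)-\nabla^2F_1(x)\|\le R.$$

The pair $(F_1,z)$ is an example. A *run for $G$* is a run for the objectives $(G,F_2,\dots,F_m)$.

By Assumption 3.1(a) and Lemma 2.1, the objectives $F_2,\dots,F_m$ pass the monotone test for every $\alpha\le\mu$. Therefore a stepsize is rejected only when the first objective violates (2). In particular, each hybrid-type rule produces the same runs as the underlying max-type or average-type rule. Moreover,

$$F_i(x^{k+1})\le F_i(x^k)-\delta\alpha_k\|d^k\|^2,\qquad i\ge2. \tag{4}$$

Let $L:=1+\sup_x\|\nabla^2F_1(x)\|$ and $\underline\alpha:=\min\{\mu,\tau/L\}$. By Lemma 2.1, all stepsizes belong to the finite set $\mathcal A:=\{\mu\rho^h\mid h\ge0\}\cap[\underline\alpha,\mu]$.

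Define
$$K:=\{u\mid a_i^\top u\le0\text{ for all }i\ge2\},\qquad Q(u):=\tfrac12u^\top Hu,$$
and let $\Pi$ be the projection onto $K$. The polar cone $K^\circ$ is generated by $a_2,\dots,a_m$. By Assumption 3.1(b), there is a vector $e$ with $e^\top a_i\ge\|a_i\|>0$ for all $i\ge2$. Hence

$$e^\top b\ge\|b\|\quad\text{for all }b\in K^\circ. \tag{5}$$

We first identify the iteration that appears when runs are magnified around $z$.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds. For $s=1,2,\dots$, let $(G_s,z_s)$ be a $(1/s)$-perturbation, let $\{x_s^k\}_k$ be a run for $G_s$ with any rule, and let $k_s$ satisfy $\|x_s^{k_s}-z\|\le1/s$ and $r_s:=\|x_s^{k_s}-z_s\|>0$. Then there is a subsequence along which, for each $j\ge0$, the stepsize of iteration $k_s+j$ is eventually a constant $\alpha_j\in\mathcal A$, and*

$$\frac{z_s-x_s^{k_s+j}}{r_s}\to u_j\ne0,\qquad\frac{d_s^{k_s+j}}{r_s}\to p_j:=\Pi(Hu_j).$$

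*In particular,*

$$u_{j+1}=u_j-\alpha_j\Pi(Hu_j). \tag{6}$$

*Proof.* Since $\|d_s^k\|\le L\|x_s^k-z_s\|$, both quotients are bounded for each fixed $j$. A diagonal argument gives constants $\alpha_j$ and limits $u_j,p_j$, with $\|u_0\|=1$ and $u_{j+1}=u_j-\alpha_jp_j$.

Fix $j$, and evaluate all gradients at $x_s^{k_s+j}$. Then $\nabla G_s/r_s\to-Hu_j$, and $\nabla F_i\to a_i$ for $i\ge2$. The weights in (1) satisfy $\sum_{i\ge2}w_i\nabla F_i=O(r_s)$. Multiplying by $e^\top$, we find that $w_i=O(r_s)$ for $i\ge2$, so $w_1\to1$. Passing to the limit in (1) gives

$$Hu_j-p_j\in K^\circ,\qquad p_j\in K,\qquad(Hu_j-p_j)^\top p_j=0.$$

These conditions characterize $p_j=\Pi(Hu_j)$.

Suppose that $u_j\ne0$ and $u_{j+1}=0$. Then $p_j=u_j/\alpha_j$, and $Hu_j-u_j/\alpha_j$ is a combination of those $a_i$ that are orthogonal to $u_j$. This contradicts Assumption 3.1(d). Hence all $u_j$ are nonzero. □

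The next lemma is the main tool. It shows that a solution of (6) that stays in $K$ never uses a stepsize above $1/\lambda_1$, and that it contracts at a definite rate.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds. Let $u_j\in K\setminus\{0\}$ and $\alpha_j\in\mathcal A$ satisfy (6) for all $j\ge0$, and put $T_j:=\sum_{l<j}\alpha_l$. Then $\alpha_j\lambda_1\le1$ for all $j$. Moreover, for every $\sigma\in(0,\lambda_1)$,*

$$\|u_j\|=O\big(\exp(-\sigma T_j)\big). \tag{7}$$

*Proof.* Put $b_j:=Hu_j-\Pi(Hu_j)\in K^\circ$. Then $\|b_j\|\le\lambda_n\|u_j\|$ and

$$u_{j+1}=(I-\alpha_jH)u_j+\alpha_jb_j. \tag{8}$$

Let $\psi_j:=\|b_j\|+\sum_{i\ge2}|a_i^\top u_j|$. We first show that, for some constant $\Gamma_0$,

$$\|u_j\|\le\Gamma_0(\psi_j+\dots+\psi_{j+n-1})\quad\text{for all }j. \tag{9}$$

For fixed stepsizes, (8) makes the sum on the right a seminorm of $(u_j,b_j,\dots,b_{j+n-1})$, regarded as free variables. If this seminorm vanishes, then these $b_l$ are zero and
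$$a_i^\top\prod_{l<t}(I-\alpha_{j+l}H)\,u_j=0\qquad(0\le t<n,\ i\ge2).$$
The product is a polynomial in $H$ of degree exactly $t$. Thus $a_i^\top H^tu_j=0$ for all such $t$ and $i$, and $u_j=0$ by Assumption 3.1(c). So the seminorm is a norm. Since $\mathcal A$ is finite, (9) follows.

Now let $\bar\alpha:=\max_j\alpha_j$ and $\bar\sigma:=\min\{\lambda_1,1/\bar\alpha\}$. For real $\sigma<\bar\sigma$, define

$$\pi_j:=\prod_{l<j}(1-\sigma\alpha_l)^{-1}>0,\qquad\Sigma_k(\sigma):=\sum_{j\ge k}\pi_{j+1}\|u_j\|.$$

We claim that there is a continuous function $\Gamma$ on $(-\infty,\lambda_1)$ such that

$$\Sigma_0(\sigma)<\infty\quad\Longrightarrow\quad\Sigma_k(\sigma)\le\Gamma(\sigma)\,\pi_k\|u_k\|\ \text{ for all }k. \tag{10}$$

Indeed, (8) gives
$$\pi_ju_j-\pi_{j+1}u_{j+1}=\alpha_j\pi_{j+1}\big((H-\sigma I)u_j-b_j\big).$$
If $\Sigma_0(\sigma)<\infty$, then $\pi_ju_j\to0$, and summation over $j\ge k$ yields

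$$\pi_ku_k=(H-\sigma I)\bar u-\bar b,\qquad\bar u:=\sum_{j\ge k}\alpha_j\pi_{j+1}u_j\in K,\quad\bar b:=\sum_{j\ge k}\alpha_j\pi_{j+1}b_j\in K^\circ.$$

We multiply by $\bar u^\top$ and use $\bar u^\top\bar b\le0$. This bounds $\bar u$, and the same identity then bounds $\bar b$:

$$\|\bar u\|\le\frac{\pi_k\|u_k\|}{\lambda_1-\sigma},\qquad\|\bar b\|\le\Big(1+\frac{\lambda_n-\sigma}{\lambda_1-\sigma}\Big)\pi_k\|u_k\|.$$

All numbers $a_i^\top u_j$ are nonpositive, so they do not cancel in $a_i^\top\bar u$. Together with (5), this gives

$$\underline\alpha\sum_{j\ge k}\pi_{j+1}\psi_j\le e^\top\bar b+\sum_{i\ge2}|a_i^\top\bar u|.$$

Finally, $\pi_{j+1}\le(1+|\sigma|\mu)^n\pi_{l+1}$ for $j\le l<j+n$. These estimates and (9) prove (10).

Next we show that $\Sigma_0(\sigma)<\infty$ for all $\sigma<\bar\sigma$. The series is nondecreasing in $\sigma$. It is finite for very negative $\sigma$, because $\|u_{j+1}\|\le(1+\mu\lambda_n)\|u_j\|$. Let $\sigma^*$ be the supremum of the values for which it is finite, and suppose that $\sigma^*<\bar\sigma$.

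By monotone convergence, the inequality in (10) holds at $\sigma^*$. Since $\pi_k\le(1+|\sigma^*|\mu)\pi_{k+1}$, it gives $\Sigma_k\le\Gamma'(\Sigma_k-\Sigma_{k+1})$ for a constant $\Gamma'$. Hence the terms of $\Sigma_0(\sigma^*)$ decay geometrically. The series then also converges for some $\sigma>\sigma^*$, which is a contradiction.

We have thus proved that

$$\pi_{j+1}\|u_j\|\le\Gamma(\sigma)\|u_0\|\quad\text{for all }j\text{ and all }\sigma<\bar\sigma. \tag{11}$$

Suppose that $\bar\alpha\lambda_1>1$. Choose $j$ with $\alpha_j=\bar\alpha$, and let $\sigma\uparrow1/\bar\alpha<\lambda_1$. The left side of (11) tends to infinity while the right side stays bounded, which is impossible. Therefore $\bar\alpha\lambda_1\le1$ and $\bar\sigma=\lambda_1$. For $0<\sigma<\lambda_1$ we have $\pi_{j+1}\ge\exp(\sigma T_j)$, so (11) gives (7). □

## 4 Lower bounds

We consider rules that satisfy

$$W\ge\kappa/\tau\qquad\text{or}\qquad\mu\lambda_n<2(1-\delta). \tag{12}$$

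The first alternative is the main one. In the second, the full step is accepted near $z$ by every rule, including the monotone one.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds. There are $R,c\in(0,1]$ and an integer $J$ with the following property. Let $(G,z')$ be an $R$-perturbation, and consider a run for $G$ with any rule satisfying (12). If $\|x^k-z\|\le R$, then*

*(a) for some $i\ge2$, we have $F_i(x^l)\le F_i(z')-c\|x^k-z'\|$ for all $l\ge k+J$;*

*(b) $\|x^l-z'\|\ge c\|x^k-z'\|$ for all $l\ge k$.*

*Proof.* (a) Suppose that the statement fails with $R=c=1/s$ and $J=s$ for every $s$. We use the notation of Lemma 3.1 for the counterexamples. Here $r_s>0$, since a run that reaches $z_s$ stays there. By the monotonicity (4),

$$F_i(x_s^{k_s+j})-F_i(z_s)>-r_s/s\qquad(0\le j\le s,\ i\ge2).$$

Dividing by $r_s$ and passing to the limit gives $a_i^\top u_j\le0$. So $u_j\in K$ for all $j$, and Lemma 3.2 applies.

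Since $\mu\lambda_1>1$, we have $\alpha_j<\mu$ for all $j$. Hence, for each $j$ and all large $s$, the stepsize $\alpha_j':=\alpha_j/\rho\le\mu$ is rejected by $G_s$ at iteration $k_s+j$. By (3) and Lemma 2.1, $\alpha_j'\lambda_n\ge2(1-\delta)$. This excludes the second alternative in (12), and shows that

$$W\ge\kappa/\tau,\qquad\alpha_j\ge\tau/\lambda_n. \tag{13}$$

Write $Q_j:=Q(u_j)>0$. We have $p_j^\top Hu_j=\|p_j\|^2\le2\lambda_nQ_j$. The violation of (2) therefore gives

$$\begin{aligned}\limsup_{s\to\infty}\frac{C_1^{k_s+j}-G_s(z_s)}{r_s^2}&\le Q(u_j-\alpha_j'p_j)+\delta\alpha_j'\|p_j\|^2\\&\le\big(1+(\alpha_j'\lambda_n)^2\big)Q_j\le\exp(\alpha_j\lambda_n/\rho)\,Q_j,\end{aligned} \tag{14}$$

where we used $1+t^2\le\exp(t)$ for $t\ge0$. Passing to a further subsequence, we may assume that all runs use the same type of $C^k$.

First, consider the max-type. Each run has $M\ge M_0:=\lceil\kappa/\tau\rceil$. Hence (14) implies
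$$Q_{j-M_0}\le\exp(\alpha_j\lambda_n/\rho)\,Q_j\quad\text{for }j\ge M_0.$$
We multiply these inequalities for $M_0\le j<N+M_0$, cancel common factors, and apply (7). As $N\to\infty$,

$$\prod_{j<M_0}Q_j\le\exp\Big(\frac{\lambda_nT_{N+M_0}}{\rho}\Big)\prod_{j=N}^{N+M_0-1}Q_j=O\Big(\exp\big((\lambda_n/\rho-2\sigma M_0)T_N\big)\Big).$$

Since $M_0>\kappa/(2\rho)$, the right side tends to zero when $\sigma$ is close to $\lambda_1$. The left side is positive, so we have a contradiction.

Next, consider the average-type. Here $C^{k+j}$ is a convex combination of $C^k$ and the objective values at $x^{k+1},\dots,x^{k+j}$. The weight of $C^k$ is $\eta^jq_k/q_{k+j}\ge\eta^j/(j+1)$. Also, $1/\eta=1+1/W\le\exp(\tau/\kappa)$. From (3) and (14), we get

$$\frac{\exp(-j\tau/\kappa)}{j+1}\,Q_0\le\exp(\mu\lambda_n)\,Q_j\quad\text{for all }j.$$

By (7) and (13), however, $Q_j=O(\exp(-2\sigma\tau j/\lambda_n))$. For $\sigma>\lambda_1/2$ this is again a contradiction. This proves (a).

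(b) Keep $J$ fixed. Statement (a) remains true when $R$ and $c$ are decreased. For sufficiently small $R$ and $c$, (b) holds for $k\le l\le k+J$, since otherwise Lemma 3.1 would produce $u_j=0$ for some $j\le J$.

For $l>k+J$, let $\Lambda$ be a Lipschitz constant of $F_2,\dots,F_m$ on $B(z,2)$. Then (a) gives
$$\|x^l-z'\|\ge\min\{1,\ c\|x^k-z'\|/\Lambda\}.$$
Since $\|x^k-z'\|\le2$, it suffices to decrease $c$ once more. □

The constant $1$ in the condition $\mu\lambda_1>1$ cannot be lowered. Suppose that $m=2$, that $F_1$ is quadratic, that Assumption 3.1(c) holds, and that $0<\mu\lambda_1<1$. There is an eigenvector $u$ for $\lambda_1$ with $a_2^\top u>0$. At $z+tu$, with $t>0$ small, we have $d=-\lambda_1tu$. Every rule then converges to $z$ along this half-line.

Theorem 4.1 shows that, among the starts in $B(z,R)$, only a set of volume $O(\varepsilon^n)$ leads within $\varepsilon$ of $z$. A run started elsewhere might still jump very close to $z$. To show that this is exceptional, we move $z$ slightly.

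Fix $R$ as in Theorem 4.1, and a smooth function $\chi$ that equals $1$ on $B(z,R/2)$ and has compact support in $B(z,R)$. The *tilted problem* $F^v$ is obtained by replacing $F_1$ with

$$F_1^v(x):=F_1(x)-\chi(x)\,v^\top(x-z).$$

By the inverse function theorem, for $v$ in a small ball $V$ around $0$ there is a point $z_v\in B(z,R/4)$, depending continuously on $v$, with $\nabla F_1(z_v)=v$. We take $V$ so small that $z_v$ is a strict local minimizer of $F_1^v$ and $(F_1^v,z_v)$ is an $R$-perturbation. None of these objects depends on $\varepsilon$. We call $(x^0,v)$ *$\varepsilon$-successful* if the run for $F^v$ from $x^0$ satisfies $\inf_k\|x^k-z_v\|\le\varepsilon$.

**Theorem 4.2.** *Suppose that Assumption 3.1 holds. Fix a rule satisfying (12) and a compact set $X\subset\mathbb R^n$.*

*(a) There is a constant $\Gamma$ such that, for all $x^0\in X$ and $\varepsilon>0$, the set of $v\in V$ for which $(x^0,v)$ is $\varepsilon$-successful has volume at most $\Gamma\varepsilon^n$.*

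*(b) Let $P$ be any Borel probability measure on $X$. For almost every $v\in V$, there is a constant $\Gamma_v$ such that*

$$P\{x^0\mid(x^0,v)\text{ is }\varepsilon\text{-successful}\}\le\Gamma_v\,\varepsilon^n\quad\text{for all }\varepsilon>0.$$

*Proof.* By enlarging the constants, we may assume that $\varepsilon\le cR/4$.

For $x^0\in X$, define an auxiliary sequence $\{\hat x^k\}$ with $\hat x^0=x^0$ as follows. Apply the rule to $F$, but reject in addition every trial point in $B(z,R)$, and stop if all stepsizes in $\mathcal A$ are rejected. Let $Y(x^0)$ be the list consisting of $x^0$ and all points

$$\hat x^k+\alpha d(\hat x^k)\quad\text{with}\quad\alpha\in\mathcal A,\quad\|d(\hat x^k)\|\ge R/(2\mu).$$

This list does not depend on $v$, and its entries are Borel functions of $x^0$. The auxiliary sequence satisfies (4). Hence the number of indices $k$ that contribute is at most
$$1+\frac{4\mu^2\,(F_2(x^0)-\inf F_2)}{\delta\underline\alpha R^2}.$$
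So the length of $Y(x^0)$ is bounded on $X$.

Let $(x^0,v)$ be $\varepsilon$-successful, and let $x^k$ be the first iterate of its run that lies in $B(z,R)$. By Theorem 4.1(b),

$$\|x^k-z_v\|\le\varepsilon/c\le R/4.$$

We claim that $x^k\in Y(x^0)$. This is clear if $k=0$, so let $k\ge1$. Outside $B(z,R)$, the functions $F^v$ and $F$ and their gradients agree. By induction, $x^j=\hat x^j$ for all $j<k$. Indeed, each trial point rejected by the run is also rejected by the auxiliary sequence, and an accepted point outside the ball is accepted by both. Since $\|x^k-x^{k-1}\|\ge R/2$, we have $\|d(\hat x^{k-1})\|\ge R/(2\mu)$, and the claim follows.

Because $v=\nabla F_1(z_v)$, we conclude that

$$\|v-\nabla F_1(y)\|\le L\varepsilon/c\quad\text{for some }y\in Y(x^0). \tag{15}$$

Thus $v$ lies in a bounded number of balls of radius $L\varepsilon/c$, which proves (a).

For (b), define a finite Borel measure by
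$$\nu(E):=\int\#\{y\in Y(x^0)\mid\nabla F_1(y)\in E\}\,dP(x^0).$$
By (15), the probability of success is at most $\nu(B(v,2L\varepsilon/c))$. For any finite Borel measure $\nu$ on $\mathbb R^n$, the Hardy–Littlewood maximal inequality [14, Theorem 7.4] implies that $\sup_{r>0}\nu(B(v,r))/r^n<\infty$ for Lebesgue almost every $v$. This proves (b). □

Part (a) also covers deterministic designs: any $N$ starts in $X$ chosen without knowledge of $v$ succeed for a fraction $O(N\varepsilon^n)$ of the tilts. For strongly convex problems, we obtain the exact exponent.

**Corollary 4.1.** *Suppose that Assumption 3.1 and (12) hold, and that all $F_i$ are strongly convex. Draw the starts independently and uniformly from a box whose interior contains the Pareto set of $F$ and the closure of $B(z,R)$. Let $N(\varepsilon)$ be the number of starts needed so that, with probability at least $1/2$, every Pareto optimal point of $F^v$ is within $\varepsilon$ of an output. For almost every sufficiently small $v$, as $\varepsilon\to0$,*

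$$N(\varepsilon)=\Omega(\varepsilon^{-n})\qquad\text{and}\qquad N(\varepsilon)=O(\varepsilon^{-n}\log(1/\varepsilon)).$$

*To approximate the single point $z_v$, $\Theta(\varepsilon^{-n})$ starts are necessary and sufficient.*

*Proof.* For small $v$, the function $F_1^v$ is strongly convex, so $z_v$ is Pareto optimal. The Pareto sets of $F^v$ and $F$ agree outside $B(z,R)$. The lower bounds follow from Theorem 4.2(b) and a union bound. The upper bounds follow from Proposition 2.1 and its proof. □

## 5 Line searches with short memory

We now show that the memory can be the sole cause of this behavior. Let $n\ge2$, and consider

$$F_1(x)=\frac12\sum_{j=1}^n\lambda_jx_j^2,\qquad F_2(x)=\frac{1-\delta}{2\mu}\|x\|^2+x_1+\zeta\sum_{j=2}^nx_j, \tag{16}$$

where $1/\mu<\lambda_1<\dots<\lambda_n$, no $\lambda_j$ has the form $1/(\mu\rho^h)$, and $\zeta>0$. Here $z=0$. On $B(0,R/2)$, the function $F_1^v$ equals $Q(x-z_v)$ up to a constant, which we drop. We write

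$$x-z_v=(t,y_2,\dots,y_n)^\top,\qquad g:=H(x-z_v),\qquad\varrho:=\frac{\|(g_2,\dots,g_n)\|}{g_1}\quad(t>0).$$

**Lemma 5.1.** *Let $\bar\varrho>0$. If $\zeta$ is small enough, then (16) satisfies Assumption 3.1. Moreover, there is $t_0>0$ such that, for all small $v$ and all $x$ with $0<t<t_0$ and $\varrho\le\bar\varrho$, the steepest descent direction of $F^v$ is $-g$, and $x$ and all its trial points lie in $B(0,R/2)$.*

*Proof.* Conditions (a) and (b) are clear. Condition (c) holds because the $\lambda_j$ are distinct and $a_2=(1,\zeta,\dots,\zeta)^\top$ has no zero entry. As $\zeta\to0$, the eigenvalues of the compression of $H$ to $a_2^\perp$ tend to $\lambda_2,\dots,\lambda_n$, which gives (d).

If $\zeta\sqrt n\,\bar\varrho\le1/2$, then $a_2^\top g\ge g_1/2\ge\|g\|/(2+2\bar\varrho)$. For small $t_0$ and $v$, it follows that $\nabla F_2(x)^\top g\ge\|g\|^2$, so the direction is $-g$. The last assertion also holds for small $t_0$ and $v$. □

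**Theorem 5.1.** *For all $\delta,\rho\in(0,1)$ there is $c_0>0$ with the following property. For every $\mu>0$ and $n\ge2$, there are problems (16) with arbitrarily large $\kappa$ that satisfy Assumption 3.1 and admit a nonempty open set $\mathcal U$ such that, for all small $v$, every run for $F^v$ with memory $W\le c_0\kappa$ and $x^0\in z_v+\mathcal U\subset B(0,R)$ converges to $z_v$.*

*Proof.* For a large integer $N$, take $\mu\lambda_1=\rho^{-1/2}$ and

$$\rho^{-N-1/3}\le\mu\lambda_2<\dots<\mu\lambda_n=\rho^{-N-2/3}.$$

Put $\beta:=1-\rho^{1/3}$. For $j\ge2$ and every trial stepsize $\alpha$, the number $\alpha\lambda_j$ lies outside $(\rho^{1/3},\rho^{-1/3})$. Hence

$$|1-\alpha\lambda_j|\ge\beta\max\{1,\alpha\lambda_j\},\qquad\lambda_j\ge\rho\lambda_n\qquad(j\ge2). \tag{17}$$

Define the following constants, which depend only on $\delta$ and $\rho$:

$$c_1:=\frac{(1-\delta)\rho^2\beta^2}{2(2+1/\tau)},\quad A:=\frac3{c_1\rho^2\beta^2},\quad c_2:=\frac{2\delta\rho\tau}{A^2},\quad c_0:=\frac{c_2}{4A(2+c_2)}.$$

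Take $N$ so large that $\kappa\ge\max\{1/c_0,\ A/(\rho(1-\delta))\}$, and apply Lemma 5.1 with $\bar\varrho=\sqrt\kappa$.

Split $Q(x-z_v)=S+E$, where $S:=\frac12\lambda_1t^2$ and $E:=\frac12\sum_{j\ge2}\lambda_jy_j^2$. Note that $E\le S$ implies $\varrho\le\sqrt\kappa$. Let $\mathcal U$ be the set where $0<t<t_0$ and $S/2<E<S$. Along a run, put $D_k:=C_1^k-S_k$ and $\xi_k:=\alpha_k\lambda_n$. We prove by induction that

$$0<t_k<t_0,\qquad c_1(D_k+S_k/\kappa)\le E_k\le S_k. \tag{18}$$

This holds for $k=0$, because $D_0=E_0$ and $c_1\le1/4$. Assume that it holds up to $k$. Then $d^k=-g^k$, and $D_k\ge0$ by (3).

First, we bound the stepsize. We have $S_{k+1}=(1-\xi_k/\kappa)^2S_k$. From (17), (2) and (18),

$$\rho^2\beta^2\xi_k^2E_k\le E_{k+1}\le D_k+2\xi_kS_k/\kappa\le(1+2\xi_k)E_k/c_1.$$

Since $E_k>0$, this gives $\xi_k\le A$. Thus $\alpha_k\lambda_1\le\rho(1-\delta)<1<\mu\lambda_1$. So the stepsize $\alpha':=\alpha_k/\rho$ was rejected, and Lemma 2.1 gives $\xi_k>\tau$. In particular,

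$$0<t_{k+1}\le(1-\tau/\kappa)\,t_k. \tag{19}$$

Next, we prove the lower bound on $E_{k+1}$. The rejection means that
$$F_1^v(x^k-\alpha'g^k)+\delta\alpha'\|g^k\|^2>C_1^k.$$
On the left, the contribution of the $j$th coordinate to $Q(x^k-z_v)$ is multiplied by $1-2(1-\delta)\alpha'\lambda_j+(\alpha'\lambda_j)^2$. For $j=1$ this factor is at most $1-(1-\delta)\xi_k/\kappa$, since $\alpha'\lambda_1\le1-\delta$. For $j\ge2$ it is at most $2(\rho\beta)^{-2}(1-\alpha_k\lambda_j)^2$, by (17). Hence

$$2(\rho\beta)^{-2}E_{k+1}\ge D_k+(1-\delta)\xi_kS_k/\kappa.$$

On the other hand, (3) and $\xi_k>\tau$ give

$$D_{k+1}+S_{k+1}/\kappa\le D_k+(2+1/\tau)\xi_kS_k/\kappa.$$

These two inequalities imply $E_{k+1}\ge c_1(D_{k+1}+S_{k+1}/\kappa)$.

Finally, we prove the upper bound on $E_{k+1}$. We have $E_{k+1}\le A^2E_k$ and $\alpha_k\|g^k\|^2\ge2\rho\tau E_k$. So (2) gives

$$S_{k+1}+(1+c_2)E_{k+1}\le C_1^k. \tag{20}$$

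Put $\vartheta:=1-2A/\kappa$. Since $\xi_j\le A$ and $E_j\le S_j$ for $j\le k$, we have
$$F_1^v(x^{k-j})\le2\vartheta^{-j-1}S_{k+1}\quad\text{for }0\le j\le k.$$
Also, $W+1\le2c_0\kappa$, so $(W+1)(1-\vartheta)\le c_2/(2+c_2)<1$.

For the max-type rule, it follows that $C_1^k\le2\vartheta^{-(W+1)}S_{k+1}$. For the average-type rule, the sequence $\vartheta^{-j-1}$ is increasing, so extending its weighted mean to all $j\ge0$ can only increase it. This gives $C_1^k\le2S_{k+1}(1-\eta)/(\vartheta-\eta)$. Using Bernoulli's inequality in the first case and $W+1=1/(1-\eta)$ in the second, we get

$$C_1^k\le\frac{2S_{k+1}}{1-(W+1)(1-\vartheta)}\le(2+c_2)S_{k+1}.$$

The monotone rule is the case $W=0$. Together with (20), this yields $E_{k+1}\le S_{k+1}$, and the induction is complete. By (18) and (19), $x^k\to z_v$. □

Consider these problems with the starts of Corollary 4.1. For almost every small $v$, the number of starts needed to approximate $z_v$ is $O(1)$ when $W\le c_0\kappa$, and $\Theta(\varepsilon^{-n})$ when $W\ge\kappa/\tau$. The next example shows that a large condition number is not needed for this gap.

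**Example 5.1.** Take $\delta=10^{-4}$, $\rho=1/2$ and $\mu=1$, as in [11, Section 7]. In (16), let $\lambda_1=1.6$, let $\lambda_2,\dots,\lambda_n$ be distinct numbers in $[5.8,6]$, and apply Lemma 5.1 with $\bar\varrho=12$.

Since $\kappa/\tau<4$, condition (12) holds for the max-type rule with $M=4$, the average-type rule with $\eta=0.85$, and the hybrid-type rule with $M=29$. For almost every small $v$, each of them needs $\Theta(\varepsilon^{-n})$ starts to approximate $z_v$. The hybrid-type implementation in [11] omits the test (2) during its first 30 iterations. These iterations take the stepsize $\mu$, and the proofs of Theorems 4.1 and 4.2 apply without change.

Now consider the monotone rule at a point with $0<t<t_0$ and $1/2\le\varrho\le12$. It accepts $\alpha$ exactly when $\alpha\phi\le2(1-\delta)$, where $\phi:=g^\top Hg/\|g\|^2$ satisfies

$$\frac{1.6+5.8\varrho^2}{1+\varrho^2}\le\phi\le\frac{1.6+6\varrho^2}{1+\varrho^2}.$$

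Hence $\alpha=1$ is rejected and $\alpha=1/4$ is acceptable. The stepsize $1/2$ is accepted if $\varrho\le1$ and rejected if $\varrho\ge1.2$. The two possible steps act as follows.

| Stepsize | Used only if | Factor on $t$ | Factor on $\varrho$ |
|---|---|---|---|
| $1/2$ | $\varrho<1.2$ | $0.2$ | between $9.5$ and $10$ |
| $1/4$ | $\varrho>1$ | $0.6$ | between $3/4$ and $5/6$ |

Therefore $\varrho$ remains in $[1/2,12]$, and $t$ decreases to zero. For every small $v$, the monotone rule converges to $z_v$ from a set of starts whose volume is positive and independent of $v$.

## 6 Conclusion

We showed that the convergence theorems for nonmonotone multiobjective steepest descent cannot in general be supplemented by a multistart guarantee better than $\varepsilon^{-n}$, even for two smooth strongly convex objectives. Under Assumption 3.1, this bound holds for almost every small local tilt once the memory reaches $\kappa/(2\rho(1-\delta))$. This threshold is optimal up to a factor that depends only on $\delta$ and $\rho$. Since the points that are missed minimize single objectives, our results support computing them separately when a nonmonotone rule is used.

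The bounds are asymptotic in $\varepsilon$, and their constants depend on the dimension and on the problem. The positive results of Section 5 concern one end of the frontier, and do not show that the monotone rule covers the rest of it efficiently. We also do not claim that our mechanism is the one behind the particular experiment in [11]. It remains open what happens for the Newton direction, and when several objectives restrict the stepsize.
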